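# How Many Calls Does a Replan Need? A Square-Root Law for Reusing Denoising History

Claude

*Autonomous unpublished manuscript*

## Abstract

A diffusion policy that needs $N$ dependent network calls for one action chunk may need fewer when it replans, because consecutive sampling problems are similar. We determine how many it needs, up to logarithmic factors, when the output distribution must be preserved and batches have polynomial width. Let the action distribution move by $\eta$ in $W_\infty$ between replans, let $\sigma$ be the last noise level, and let the last denoising step have a polylogarithmic Lipschitz constant. The optimal number of calls per replan is $\widetilde\Theta(1+\eta\sqrt N/\sigma)$ while $\eta$ is logarithmically below $\sigma$. It jumps to at least $N-1$ once $\eta$ is logarithmically above $\sigma$. The upper bound is attained by CHASE, a training-free sampler that needs no contraction, log-concavity or mixing assumption, and whose guarantee holds in closed loop. The lower bound covers every algorithm, with access to all noise levels and any polynomial amount of history. As a consequence, feedback has a critical speed of about $\sigma/\sqrt N$ per call. Below it, one call of latency suffices. Above it, serial sampling is essentially optimal in the worst case.

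## 1 Introduction

Receding-horizon diffusion policies solve a new sampling problem at every observation, and the robot waits for a chain of dependent calls each time. BATON (Anonymous, 2027) shortens this chain by starting a parallel solver from the previous denoising trajectory. In its experiments, two wide calls replace ten narrow ones without a significant change in success.

That result leaves a basic question open: how much can history buy if the policy is to remain the same policy? BATON's analysis controls the error across replans only under a contraction condition, and its output law may differ from the serial one. Known round lower bounds concern a single problem solved without history (Kou & Wang, 2026).

There is a simple benchmark. A pipeline can start a serial solve at every call and finish one at every call, but each result is $N$ calls old. With $R$ calls per replan, the target has moved by $\eta N/R$ in the meantime. Even for a translating Gaussian, reweighting polynomially many stale samples repairs this only if $R\gtrsim\eta N/\sigma$, up to logarithms.

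In this paper, we show that the right dependence on $N$ is a square root. We prove that: 1) $\widetilde O(1+\eta\sqrt N/\sigma)$ calls per replan reproduce the policy's distribution, even when observations depend on earlier actions; 2) no sampler of polynomial width does better; 3) once a single replan moves the distribution by slightly more than $\sigma$, history can save at most one call.

Table 1: **Three regimes of replanning.** Logarithmic factors are omitted.

| Drift per replan | Optimal dependent calls per replan |
|---|---|
| $\eta\lesssim\sigma/\sqrt N$ | $1$ |
| $\sigma/\sqrt N\lesssim\eta\lesssim\sigma$ | $\eta\sqrt N/\sigma$ |
| $\eta\gtrsim\sigma$ | $N-1$ or $N$ |

The upper bound builds on the Wasserstein analysis of annealing by Guo et al. (2025; 2026). The lower bound uses the gated codebooks of Kou & Wang (2026) as one component. Appendix A separates these ingredients from what is new.

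## 2 Replanning with History

### 2.1 Streams of sampling problems

At replan $t$, the observation determines a law $\mu_t$ on the ball of radius $B$ in $\mathbb R^d$. It also determines a network $D_t(y,s)$, with values in that ball, for every noise variance $s\ge\sigma^2$. The target is the law of the last noisy node,

$$p_t=\mu_t*\mathcal N(0,\sigma^2I).$$

The executed chunk is the clean prediction at that node. Flow-matching coordinates differ from ours by a rescaling. Throughout, $Z$ is standard Gaussian and $|\cdot|$ is the Euclidean norm. We assume the following for every $t$.

- **(A1) Accuracy.** For every $s\ge\sigma^2$, if $A\sim\mu_t$ and $Y=A+\sqrt sZ$, then $\mathbb E|D_t(Y,s)-\mathbb E[A\mid Y]|^2\le\delta^2\sigma^2$.
- **(A2) Last step.** $D_t(\cdot,\sigma^2)$ is $\ell$-Lipschitz. No regularity is required at other noise levels.
- **(A3) Depth.** A fixed randomized algorithm, the *serial sampler*, makes $N$ successive evaluations of $D_t$. Its output is within total variation $\delta$ of $p_t$.
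- **(A4) Drift.** $W_\infty(\mu_t,\mu_{t+1})\le\eta$. That is, some coupling moves every chunk by at most $\eta$.

Assumption (A4) is a distributional form of BATON's bound on plan change. Sharing the noise is one possible coupling. Here any coupling will do, and the sampler is not told which.

### 2.2 Calls and width

A *round*, or dependent call, evaluates a batch of inputs, all chosen before any is answered. Its *width* is the batch size. Each input may use any noise level and any observation received so far. At each replan, the observation arrives, the sampler performs $R$ rounds, and it outputs $Y_t$. The environment may choose later observations using earlier outputs, subject to (A1)–(A4).

### 2.3 Catching up with the observations

CHASE runs a separate job for each future replan, with independent randomness. All active jobs share each batch. The job for replan $t$ has three stages.

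1. About $2N$ rounds ahead of time, it runs the serial sampler on several particles.
2. It replays the subsequent observations at least twice as fast as they arrived. The particles follow by Langevin steps at the last noise level.
3. In its final round, it computes annealed importance weights and selects one particle.

The clean predictions of all particles can be computed in that same final round.

**Why a square root appears.** Following a Wasserstein path of length $L$ with $T$ Langevin steps creates log-weight variance of order $L^2/(\sigma^2T)$. A job has $L\approx\eta N/R$ and $T\approx N$, so the variance is about $\eta^2N/(\sigma R)^2$. The difficulty is that the network supplies no path between two replans. Jumping directly from one to the next costs $\eta^2/\sigma^2$ per replan, however many Langevin steps follow. We therefore pass through mixtures of consecutive targets, and prove that these recover the full gain.

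## 3 Analysis

The letters $C,c$ denote positive absolute constants. Appendix B specifies the sampler, and Appendices C and D contain the proofs.

**What history achieves.**

**Theorem 1 (Upper bound).** *Let $\varepsilon\in(0,1)$, $P=10Nd(1+\ell)(1+B/\sigma)/\varepsilon$ and $\Lambda=\log P$. Assume (A1)–(A4), and let $R\ge1$ be an integer. Suppose that*

$$\delta\le P^{-C},\qquad \eta\le\frac{\sigma}{C\sqrt\Lambda},\qquad R\ge C\Lambda^{3/2}\sqrt{(1+\ell)N}\;\frac\eta\sigma. \tag{1}$$

*Then CHASE uses $R$ rounds per replan, each of width at most $P^C$. After a warm-up of $C(N+\Lambda)$ replans, every output satisfies*

$$\mathrm{TV}\big(\mathrm{Law}(Y_t\mid\text{observations through }t,\ \text{earlier outputs}),\ p_t\big)\le\varepsilon .$$

The error does not grow with $t$. By successive coupling, an episode of $T$ such replans is within $T\varepsilon$ of the episode produced by exact sampling. Every task success probability is thus preserved to within $T\varepsilon$.

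**What history cannot achieve.**

**Theorem 2 (Lower bound).** *Let $3\le N\le Q$ and $\tau\ge1$ be integers, and let $\lambda=\lceil C_0\log Q\rceil$ for a large absolute constant $C_0$. There is a family of streams, constant for $t\le0$ and for $t\ge\tau$, that satisfy (A1)–(A4) with*

$$d,\ B/\sigma\le CN^3\lambda^3,\qquad \ell\le3\lambda^2,\qquad\delta\le1/Q,\qquad \eta\le\sigma\min\{4\lambda,\ C\lambda^{5/2}\sqrt N/\tau\},$$

*and have the following property. Take any algorithm that makes at most $Q$ evaluations, in any number of rounds before replan $1$ and in at most $N-2$ rounds from then on. On some stream of the family, its output is at total variation distance at least $0.9$ from $p_\tau$.*

*Every stream in the family also satisfies $|\log(p_{t+1}/p_t)|\le2\lambda/\tau$.*

**The square-root law.** Take $Q=N^{C'}$, with $C'$ a large constant and $N$ large. Consider all streams with drift $\eta$ and the bounds on $d,B,\ell,\delta$ in Theorem 2. Let $R^\star(\eta)$ be the fewest rounds per replan that achieve error $0.1$ with width and warm-up at most $Q^{1/4}$.

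**Corollary 1.** *If $\eta\le c\sigma/\sqrt{\log N}$, then $R^\star(\eta)=\widetilde\Theta(1+\eta\sqrt N/\sigma)$. If $\eta\ge4\lambda\sigma$, then $R^\star(\eta)\in\{N-1,N\}$.*

*Proof.* Theorem 1 and the serial sampler give the upper bounds. Theorem 2 forces $R\tau\ge N-1$. Use $\tau=\lceil C\lambda^{5/2}\sqrt N\sigma/\eta\rceil$ in the first case and $\tau=1$ in the second. □

**A critical speed for feedback.** Suppose the distribution moves by $v$ during one round. A replan of $R$ rounds then has $\eta=vR$, so $R$ cancels from the last condition in (1). If

$$v\le\frac{\sigma}{C\Lambda^{3/2}\sqrt{(1+\ell)N}},$$

one can replan at every call, with one call of latency. Conversely, let $v\ge C\lambda^{5/2}\sigma/(\xi\sqrt N)$ with $\xi\in(0,1)$. Apply Theorem 2 with one observation per round and $\tau=\lceil\xi N\rceil$. Answering observation $\tau$ then takes at least $N-\lceil\xi N\rceil$ rounds from its arrival. Outside a polylogarithmic range of speeds, the worst-case latency is therefore either one call or almost all $N$.

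**Dependence on dimension.** Chen et al. (2026, Theorem 1.1) show that, under (A1), $\widetilde O(\sqrt d)$ evaluations sample $p_t$ to error $\epsilon+\widetilde O(d^{1/4}\delta)$, with polylogarithmic dependence on $1/\epsilon$. We may use their algorithm in (A3). For polylogarithmic $\ell$, Theorem 1 then gives $\widetilde O(1+\eta d^{1/4}/\sigma)\le\widetilde O(d^{1/4})$ rounds per replan. Sampling without history can require $\widetilde\Omega(d^{1/3})$ rounds (Kou & Wang, 2026), and Theorem 2 shows that this remains true for polylogarithmic $\ell$.

**Why the geometry matters.** Suppose we replace (A4) by $|\log(p_{t+1}/p_t)|\le\omega\le1$, which lets mass jump between modes. The answer becomes $\widetilde\Theta(1+\omega N)$. For the lower bound, take $\tau=\lceil2\lambda/\omega\rceil$ in Theorem 2. For the upper bound, take $R\ge\omega N$ and start serial particles $\lceil N/R\rceil$ replans early. Their importance weights lie in $[e^{-2},e^2]$, and Lemma 1 estimates them in one round. So the improvement from $N$ to $\sqrt N$ comes from plans moving continuously.

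## 4 A Stream That Defeats History

Hardness of a single problem does not imply hardness of a stream. A sampler can solve the hard part in advance, and (A4) prevents that part from being replaced quickly. Our construction leaves the sampler two options and makes both slow.

The policy is a mixture of exponentially many components. Each has a fixed *lock*, which takes about $N$ rounds to open, and a low-dimensional *maze*. The maze is a random layered graph with about $\sqrt N$ layers, drawn with straight edges. Initially almost all mass sits in the bottom layer. It then flows upward while its density stays equal on all edges. Local queries therefore reveal no direction of flow.

A sampler that chooses a new component must open its lock. A sampler that keeps an old component must climb its maze. In the maze it can do little better than a random walk, so the climb also takes about $N$ rounds. Yet the mass travels only $\widetilde O(\sigma\sqrt N)$.

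Higher noise levels could reveal the maze from afar. We prevent this by marking each component with a random codeword that becomes unreadable at a constant multiple of $\sigma$. Beyond that level, an accurate denoiser needs only the average over all mazes.

## 5 Discussion and Conclusion

History can remove almost all of the sequential depth of a diffusion policy without changing its closed-loop behaviour. The controlling quantity is the speed of the action distribution per call, compared with $\sigma/\sqrt N$. Shortening the stride makes consecutive problems closer, but it removes computation at the same rate, so it cannot move a policy across this threshold. The results are asymptotic and use wide batches; Appendix E states their limits.

## A Related Work

**Reusing history.** BATON, RTI-DP (Duan et al., 2025) and Falcon (Chen et al., 2025) initialize a replan from earlier ones. StreamDiffusion (Kodaira et al., 2023) batches solves of different ages, as our jobs do. Narayanan & Rakhlin (2017) track moving log-concave targets, where mixing erases old errors. We know of no earlier matching bounds for replanning with history.

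**Annealing.** Our weights are those of Neal (2001). Guo et al. (2025; 2026) showed that Langevin time proportional to the Wasserstein action suffices to follow a given curve. This is the source of the quadratic cost in Section 2.3. Their setting provides the potentials along the whole curve, whereas we have approximate denoisers at discrete replans only. Lemma 4 supplies the missing interpolation, together with a second-moment bound that gives high accuracy. Its use of the Dirichlet form follows the Feynman–Kac viewpoint of Guillin et al. (2009). Lemma 1 is a variant of the likelihood formula of Kong et al. (2023). Lemma 2 is a standard Picard estimate (Shih et al., 2023; Anari et al., 2024).

**Round complexity.** Anari et al. (2025) and Chen et al. (2026) give $\widetilde O(\sqrt d)$ upper bounds without history. Our lock is the gated-codebook construction of Kou & Wang (2026), which builds on Xun & Price (2026). We prove the version we need. Hiding a layered graph behind random vertex names goes back to Childs et al. (2003). What is new is a slowly moving policy that stays hard after preprocessing and under queries at every noise level.

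## B Algorithm and Implementation

From now on we rescale so that $\sigma=1$. We write $\varphi_s$ for the density of $\mathcal N(0,sI)$ and $\varphi=\varphi_1$.

In Appendices B and C, set $\beta=1+\ell$, $h=1/(2\beta)$ and $K=\lceil C_1\Lambda\rceil$. The constant $C_1$ is large, and the constant in (1) is chosen after it. In particular, $\delta\le e^{-K}$. A quantity is *small* if it is at most $P^Ce^{-cK}$, with $C,c$ independent of $C_1$. We assume $R\le N$, since otherwise the serial sampler suffices.

### B.1 Two subroutines

Fix a replan and drop its index.

**Lemma 1 (Density in one round).** *One round of width $\lceil e^K\rceil$ gives an estimate $\hat\psi(y)$ of $\psi(y)=\log(p(y)/\varphi(y))$ for which $\mathbb E_{y\sim p}|\hat\psi(y)-\psi(y)|\le P^Ce^{-K/2}$.*

*Proof.* Let $D^*$ be the exact denoiser and $\Psi(y,s)=\log((\mu*\varphi_s)(y)/\varphi_s(y))$. Then $\nabla\Psi=D^*/s$, and the heat equation gives

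$$\partial_s\Psi=\tfrac12\Delta\Psi+\tfrac12|\nabla\Psi|^2-y\cdot\nabla\Psi/s .$$

Put $Y_s=y+\sqrt{s-1}\,Z$ and evaluate $D^*$ at $(Y_s,s)$. Gaussian integration by parts yields

$$\frac{d}{ds}\mathbb E\Psi(Y_s,s)=s^{-2}\,\mathbb E\Big[\frac{Z\cdot D^*}{\sqrt{s-1}}+\frac{|D^*|^2}2-y\cdot D^*\Big].$$

Also $|\Psi(Y_s,s)|\le(B|Y_s|+B^2)/s$, whose mean tends to zero. Integrate over $s$ and substitute $s=1/(1-\theta^2)$. With $\theta$ uniform on $(0,1)$,

$$\psi(y)=\mathbb E\big[\theta(2y\cdot D^*-|D^*|^2)-2\sqrt{1-\theta^2}\,Z\cdot D^*\big].$$

Average $\lceil e^K\rceil$ independent samples, with $D$ in place of $D^*$. If $y\sim p$, then $Y_s\sim\mu*\varphi_s$, so (A1) applies. The mean error is at most $C(B+\sqrt d)(\delta+Be^{-K/2})$. □

Let $\mathsf L_p$ be the time-$h$ kernel of $dX=\nabla\log p(X)\,dx+\sqrt2\,dW$, where $x$ denotes time. It is reversible for $p$.

**Lemma 2 (Langevin step).** *In $K-1$ rounds of width $\lceil e^K\rceil$, one can sample a kernel $\hat{\mathsf L}$ for which $\int\mathrm{TV}(\hat{\mathsf L}(y,\cdot),\mathsf L_p(y,\cdot))\,dp(y)$ is small.*

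*Proof.* The drift $b(y)=D(y,1)-y$ is $\beta$-Lipschitz. Compare a process $dX=\gamma_x\,dx+\sqrt2\,dW$, with $\gamma$ adapted, to the diffusion with drift $b$ and the same start. Its relative entropy is at most $\frac14\mathbb E\int_0^h|\gamma_x-b(X_x)|^2dx$. This is the entropy bound for Brownian motion with an adapted drift (Lehec, 2013), pushed through the solution map of the diffusion.

For the exact Langevin process, this bound averages to at most $h\delta^2/4$ over $y\sim p$, by stationarity and (A1).

Now take a uniform grid with $\lceil e^K\rceil$ intervals in $[0,h]$, and let $\underline x$ round down to the grid. Define

$$X^0_x=y+\sqrt2W_x,\qquad X^{i+1}_x=X^0_x+\int_0^xb(X^i_{\underline z})\,dz .$$

Each iterate costs one round, and we output $X_h^{K-1}$. Let $a=h(|b(y)|+\beta\sqrt{2hd})$. In $L^2$, uniformly in $x$, induction gives $\|X^{i+1}_x-X^i_x\|\le2^{-i}a$ and $\|b(X^i_x)\|\le2a/h$. Hence

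$$\|b(X^{K-2}_{\underline x})-b(X^{K-1}_x)\|\le C\beta a(2^{-K}+e^{-K/2}).$$

Since $\mathbb E_pa^2\le C(B^2+d)$, this process also has small average relative entropy. Pinsker's inequality and the triangle inequality finish the proof. □

### B.2 The job for replan $t$

Set

$$k=\lceil4K/R\rceil,\qquad m=\lceil R/(4K)\rceil,\qquad I=\lceil2N/(kR)\rceil,\qquad n=Im .$$

Checking the cases $R\le4K$ and $R>4K$ gives

$$mK\le kR/2,\qquad k/m\le8K/R,\qquad(m-1)K+1\le R,\qquad n\le2N/K+1. \tag{2}$$

The *waypoints* are the replans $t_i=t-(I-i)k$, for $0\le i\le I$. Segment $i$ joins $p=p_{t_{i-1}}$ to $p'=p_{t_i}$ through the mixtures

$$q_{(i-1+\theta)m}=(1-\theta)p+\theta p',\qquad\theta\in\{0,1/m,\dots,1\}.$$

Thus $q_0=p_{t_0}$ and $q_n=p_t$. For such a mixture $q$, define

$$\pi_0=\frac{(1-\theta)p}{q},\qquad\pi_1=\frac{\theta p'}{q},\qquad \mathsf T_q(y,\cdot)=\pi_0(y)\mathsf L_p(y,\cdot)+\pi_1(y)\mathsf L_{p'}(y,\cdot).$$

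This kernel is reversible for $q$, because $q\mathsf T_q=(1-\theta)p\mathsf L_p+\theta p'\mathsf L_{p'}$ is symmetric as a measure on pairs. At a waypoint, the two adjacent segments define the same kernel. Write $\mathsf T_j=\mathsf T_{q_j}$. An *ideal particle* and its weight are

$$X_0\sim q_0,\qquad X_j\sim\mathsf T_j(X_{j-1},\cdot)\ \ (1\le j<n),\qquad w=\prod_{j=1}^n\frac{q_j(X_{j-1})}{q_{j-1}(X_{j-1})}. \tag{3}$$

The job simulates $M=\lceil100/\varepsilon^2\rceil$ independent particles. It draws $X_0$ with the serial sampler. Each move takes $K$ rounds: one to estimate $\pi_1$ by Lemma 1, and $K-1$ for Lemma 2. One last round estimates all weights. The job outputs $X_{n-1}$ from a particle chosen in proportion to its estimated weight.

**Schedule.** Allot $mK$ rounds to each earlier segment, and start segment $I$ at the first round of replan $t$. Segment $i$ then starts $(I-i)mK$ rounds before that time. Observation $t_i$ arrived $(I-i)kR$ rounds before it, so it is available. The serial sampler has $IkR-(I-1)mK\ge N$ rounds. The last segment has $m-1$ moves and the weighting round, which fit into $R$ rounds by (2). A job lasts $Ik+1=O(N+K)$ replans, so the total width is $P^{O(1)}$.

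## C Proof of Theorem 1

### C.1 One annealing step

Let $p=\mu*\varphi$ and $p'=\mu'*\varphi$, where $W_\infty(\mu,\mu')\le u$ and $u\sqrt K\le c$. Choose a coupling $(A,A+V)$ with $|V|\le u$, and put $Y=A+Z$. Then

$$\frac{p'(Y)}{p(Y)}=\mathbb E\big[e^{V\cdot Z-|V|^2/2}\mid Y\big],\qquad\text{so}\qquad\int\frac{p'^2}{p}\le e^{u^2}\le2. \tag{4}$$

The same holds with $p$ and $p'$ exchanged. We write $\|\cdot\|_p$ for the norm of $L^2(p)$.

**Lemma 3.** *There is a function $g$ with $|g|\le Cu\sqrt K$ and $\int|p'/p-1-g|\,dp\le6e^{-4K}$ such that, for all $f\in H^1(p)$,*

$$\Big|\int f^2g\,dp\Big|\le4u\|f\|_p\|\nabla f\|_p .$$

*Proof.* Let $z=Z\cdot V/|V|$, using any fixed direction if $V=0$. Let $\chi:\mathbb R\to[0,1]$ be $1$-Lipschitz, equal to one for $|z|\le4\sqrt K$ and to zero for $|z|\ge4\sqrt K+1$. Put

$$a(z)=\chi(z)\int_0^{|V|}e^{xz-x^2/2}dx,\qquad \zeta(z)=za(z)-a'(z),\qquad g(Y)=\mathbb E[\zeta\mid Y].$$

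Then $|a|\le2u$ and $|\zeta|\le Cu\sqrt K\le1$. For $|z|\le4\sqrt K$ we have $\zeta=e^{|V|z-|V|^2/2}-1$. Equation (4) and the Gaussian tail bound give the $L^1$ estimate. Finally, integration by parts in $z$ gives $\mathbb E[f(Y)^2\zeta]=\mathbb E[2af\,\partial_zf]$ for smooth compactly supported $f$. Apply Cauchy–Schwarz and extend by density. □

Let $g'$ be the corresponding function for the reversed pair. Define the *good set*

$$G=\{|p'/p-1-g|\le e^{-2K}\}\cap\{|p/p'-1-g'|\le e^{-2K}\}.$$

Markov's inequality, (4) and Cauchy–Schwarz give

$$p(G^c)+p'(G^c)\le Ce^{-K}. \tag{5}$$

The next lemma shows that a fraction $\alpha$ of a segment costs $\alpha^2$ times the whole.

**Lemma 4 (Mixture step).** *Let $q=(1-\theta)p+\theta p'$ and $q^+=q+\alpha(p'-p)$, with $\theta,\theta+\alpha\in[0,1]$. For $\nu\in\{-1,3\}$ and $\phi\in L^2(q)$,*

$$\int_G(q^+/q)^\nu(\mathsf T_q\phi)^2dq\le e^\kappa\|\phi\|_q^2,\qquad\kappa=C\big(\alpha^2u^2(K+1/h)+e^{-K}\big).$$

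*Proof.* Write $f_0=\mathsf L_p\phi$, $f_1=\mathsf L_{p'}\phi$ and $f=\pi_0f_0+\pi_1f_1=\mathsf T_q\phi$. Let

$$F=(1-\theta)\|f_0\|_p^2+\theta\|f_1\|_{p'}^2,\qquad J=\int_G\pi_0\pi_1(f_1-f_0)^2dq .$$

Jensen's inequality gives $\|f\|_q^2\le F$. The spectral theorem and $(1+2hx)e^{-2hx}\le1$ give

$$F+2h\big[(1-\theta)\|\nabla f_0\|_p^2+\theta\|\nabla f_1\|_{p'}^2\big]\le\|\phi\|_q^2. \tag{6}$$

Put $\gamma=(p'-p)/q$. On $G$ we have $|\gamma|\le\Gamma:=C(u\sqrt K+e^{-2K})\le1/10$, and so

$$(q^+/q)^\nu\le1+\nu\alpha\gamma+C\alpha^2\Gamma^2 .$$

We use the identities

$$f^2=\pi_0f_0^2+\pi_1f_1^2-\pi_0\pi_1(f_1-f_0)^2,\qquad\pi_1=\theta+\theta(1-\theta)\gamma .$$

Since $1+\nu\alpha\gamma\ge1/2$ on $G$, they give

$$\begin{aligned}\int_G(1+\nu\alpha\gamma)f^2dq\le{}&(1-\theta)\int_G\big[1+\nu\alpha(p'/p-1)\big]f_0^2\,dp+\theta\int_G\big[1-\nu\alpha(p/p'-1)\big]f_1^2\,dp'\\&+\nu\alpha\int_G\theta(1-\theta)\gamma^2(f_1^2-f_0^2)\,dq-\frac J2 .\end{aligned} \tag{7}$$

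On $G$ we have $\theta(1-\theta)\le2\pi_0\pi_1$. Also $\pi_0\pi_1(f_0+f_1)^2\le\pi_0f_0^2+\pi_1f_1^2$. By Cauchy–Schwarz, the second line of (7) is at most

$$6|\alpha|\Gamma^2\sqrt{JF}-J/2\le18\alpha^2\Gamma^4F .$$

In the first integral of (7), replace $p'/p-1$ by $g$, at a cost of $3e^{-2K}\|f_0\|_p^2$. Since $1+\nu\alpha g\ge0$ everywhere, we may then integrate over the whole space. By Lemma 3, that integral is at most

$$(1+3e^{-2K})\|f_0\|_p^2+12|\alpha|u\|f_0\|_p\|\nabla f_0\|_p\le\Big(1+3e^{-2K}+\frac{18\alpha^2u^2}h\Big)\|f_0\|_p^2+2h\|\nabla f_0\|_p^2 .$$

The second integral is bounded in the same way with $g'$. Add the bounds and use (6). □

### C.2 The ideal particle

Fix the observations. Adjacent waypoints have $u=k\eta\le\eta+4K\eta/R$, so (1) gives $u\sqrt K\le c$. Each step has $|\alpha|=1/m$. By (1) and (2),

$$n\kappa\le CNK^3\beta\eta^2/R^2+CNe^{-K}\le1 .$$

Let $G_j$ be the good set of the segment containing the step from $q_{j-1}$ to $q_j$. Let $\mathcal G_j$ be the event that $X_{i-1}\in G_i$ for all $i\le j$, and put $\mathcal G=\mathcal G_n$. Write $r_j=q_j/q_{j-1}$, and let $w_j$ be the product of the first $j$ factors of $w$.

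For $b\in\{0,2\}$, let $\phi_j^{(b)}$ be the density with respect to $q_j$ of the measure $\mathbb E[w_j^b1_{\mathcal G_j};X_{j-1}\in\cdot\,]$. Set $\phi_0^{(b)}=1$. Reversibility gives

$$\phi_{j+1}^{(b)}=1_{G_{j+1}}r_{j+1}^{b-1}\,\mathsf T_j\phi_j^{(b)},\qquad\|\phi_{j+1}^{(b)}\|_{q_{j+1}}^2=\int_{G_{j+1}}r_{j+1}^{2b-1}(\mathsf T_j\phi_j^{(b)})^2dq_j .$$

Lemma 4 therefore yields

$$\|\phi_j^{(b)}\|_{q_j}^2\le e\qquad(0\le j\le n). \tag{8}$$

With $b=2$, this gives $\mathbb E[w^21_{\mathcal G}]\le\sqrt e$. With $b=0$, equation (5) and Cauchy–Schwarz give

$$\Pr(\mathcal G^c)=\sum_{j<n}\int_{G_{j+1}^c}\mathsf T_j\phi_j^{(0)}dq_j\le Cne^{-K/2}. \tag{9}$$

Now weight the law of the particle by $w$. By detailed balance, the result is the reversed chain, in which $X_{n-1}\sim q_n$ and $X_{j-1}\sim\mathsf T_j(X_j,\cdot)$. Thus $\mathbb E[wf(X_{n-1})]=q_n(f)$ for every bounded $f$. The reversed chain is an ideal particle for $q_n,\dots,q_0$, with the same good event. Lemma 4 allows negative $\alpha$, so (9) applies to it too. Hence $\mathbb E[w1_{\mathcal G^c}]$ is small.

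For $0\le f\le1$, let $S_f$ be the average of $w1_{\mathcal G}f(X_{n-1})$ over the $M$ particles. The preceding bounds show that

$$\mathbb E|S_f-q_n(f)|\le e^{1/4}M^{-1/2}+\text{small}.$$

All particles are good except with small probability. When they are, the selected particle has conditional mean $S_f/S_1$, and

$$|S_f/S_1-q_n(f)|\le|S_1-1|+|S_f-q_n(f)| .$$

So the ideal job has total variation error at most $\varepsilon/3+\text{small}$.

### C.3 Approximation and feedback

Call a density estimate *accurate* if its logarithmic error is at most $e^{-K/4}$. By Lemma 1 and (4), the estimates for both ends of a segment are accurate, except with small probability, at a point drawn from any mixture on that segment. Together with Lemma 2, this shows that the $q_j$-average of the total variation error of move $j$ is small.

On the good event, the laws of $X_{j-1}$ and $X_j$ have densities with respect to $q_j$ bounded by $\phi_j^{(0)}$ and $\mathsf T_j\phi_j^{(0)}$. By (8) and Cauchy–Schwarz, any $[0,1]$-valued error with small mean under $q_j$ also has small mean under these laws. Couple the real and ideal particles maximally, one move at a time, using (A3) for $X_0$. A union bound over particles and steps shows that, except with small probability, they agree and all estimates in their weights are accurate.

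In that case the selection probabilities agree within a factor $\exp(4ne^{-K/4})$. For large $C_1$, the total error is at most $\varepsilon$.

Finally, the job for replan $t$ affects no earlier output. Its randomness is therefore independent of the observations through $t$ and of the outputs before $t$. Conditioning on these leaves exactly the fixed-stream experiment analysed above. This proves Theorem 1. □

## D Proof of Theorem 2

A quantity is *negligible* if it is at most $(Q\lambda)^Ce^{-c\lambda}$. Taking $C_0$ large makes $\lambda$ large and makes each negligible quantity below less than $1/(1000Q)$. We construct a random stream. Auxiliary notation in this appendix is separate from that of Appendices B and C.

### D.1 The distributions

Set

$$d_0=10^6\lambda,\quad d_1=N^2\lambda^3,\quad a=10^4,\quad\Delta=\frac{d_1}{4N},\quad U=\lceil e^\lambda\rceil,\quad H=\lceil\sqrt{N\lambda}\rceil+2 .$$

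For $0\le i<N$, let $L_i=d_1/2+2i\Delta$ and $J_i=\lceil e^{L_i}\rceil$. A point $y$ has a maze coordinate $y_*\in\mathbb R^{d_0}$ and blocks $y_0,\dots,y_{N-1}\in\mathbb R^{d_1}$. Put $B=5a\sqrt{Nd_1}$.

**Codewords.** There are $J_0$ components. Component $j$ has a *selector* $c_j$ in block $0$. For $1\le i<N$, it has a *book* $\mathcal C_{j,i}$ of $J_i$ codewords in block $i$. All selectors and codewords are independent with law $\gamma=\mathcal N(0,a^2I)$, and there are at most $e^{2d_1}$ of them. A chi-square bound and a volume bound give, for $c\sim\gamma$,

$$\Pr(|c|>4a\sqrt{d_1})\le e^{-6d_1},\qquad\sup_y\Pr(|c-y|\le6\sqrt{d_1})\le(6\sqrt e/a)^{d_1}\le e^{-6d_1}. \tag{10}$$

Except with negligible probability, they all have norm at most $4a\sqrt{d_1}$ and are more than $6\sqrt{d_1}$ apart.

**Mazes.** Call two vectors *nearly orthogonal* if their cosine is at most $1/200$ in absolute value. Fix $U$ pairwise nearly orthogonal *roots* on the sphere of radius $2\lambda$ in $\mathbb R^{d_0}$. They exist by the spherical cap bound $\Pr(\cos>x)\le e^{-d_0x^2/2}$.

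Each component has an independent maze with layers of height $0,\dots,100H$. Layer $0$ consists of the roots. Every other layer has $U$ independent uniform points on the same sphere. Consecutive layers are joined by two independent uniform perfect matchings, one red and one blue. Edges are straight segments.

Let $\rho_j^w$ put mass $1-w$ uniformly on the roots, and mass $w$ at a uniform point of a uniform edge of maze $j$. To sample $A\sim\mu^w$, choose $j$ uniformly. Take $x\sim\rho_j^w$, the selector $c_j$, and an independent uniform word from each book of $j$. Define

$$\mu_t=\mu^{w_t},\qquad w_t=\big(1+e^{\lambda(1-2t/\tau)}\big)^{-1}\qquad(0\le t\le\tau),$$

and keep the stream constant outside this range.

**Drift.** Choose a uniform root and colour, and follow that colour upward. Parametrized by height, this path is $4\lambda$-Lipschitz. For $\omega$ uniform on $(0,1)$, its point at height $100H(1-\omega/w)_+$ has law $\rho_j^w$. This height is $100H$-Lipschitz in $\log w$.

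Both $\log w_t$ and $\log(1-w_t)$ change by at most $2\lambda/\tau$ per replan. Hence $W_\infty(\mu_t,\mu_{t+1})\le800H\lambda^2/\tau$, and $|\log(p_{t+1}/p_t)|\le2\lambda/\tau$. The drift is also at most $4\lambda$, the diameter of the maze.

### D.2 The network

The network uses the weight $\bar w_t$, equal to $0$ for $t\le0$ and to $w_t$ otherwise. Since $w_0\le e^{-\lambda}$, this changes the law negligibly. Let $\Pi$ be the projection onto the ball of radius $B$, and let $\hat\jmath(y)$ index the selector nearest to $y_0$. Define

$$\iota_s(c,y)=\log\frac{\varphi_s(y-c)}{\varphi_{a^2+s}(y)},\qquad I(s)=\frac{d_1}2\log(1+a^2/s).$$

Let $i(s)$ be the largest $i\in\{0,\dots,N-1\}$ with $I(s)>L_i-\Delta$, or $-1$ if there is none. Then

$$I(s)\le L_i-\Delta\ \text{ for }i>i(s),\qquad I(s)>L_i+\Delta\ \text{ for }i<i(s). \tag{11}$$

Also, $i(s)\ge0$ implies $s\le2a^2$.

**Levels $s>1$.** Form $\tilde\mu_{t,s}$ from $\mu^{\bar w_t}$ by replacing every block $i>\max\{i(s),0\}$ with an independent draw from $\gamma$. If $i(s)=-1$, also replace the law of $(c_j,x)$ with $\gamma\otimes\mathbb E\rho_j^{\bar w_t}$.

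For $A\sim\tilde\mu_{t,s}$ and $Y=A+\sqrt sZ$, let $\mathcal E$ be the event that all the applicable conditions below hold.

- If $i(s)\ge0$: $|Y_*-x|\le\lambda$.
- If $i(s)\ge1$: $j=\hat\jmath(Y)$.
- If $i(s)\ge2$: some $c\in\mathcal C_{\hat\jmath(Y),\,i(s)-1}$ has $\iota_s(c,Y_{i(s)-1})\ge I(s)-\Delta/2$. We call this condition the *gate*.

Set $D_t(y,s)=\Pi\,\mathbb E[A\mid Y=y,\mathcal E]$, and set it to zero where $\Pr(\mathcal E\mid Y=y)=0$.

**Level $s=1$.** For a codeword $c$, let $\chi_c(y)=\min\{1,(3-|y-c|/\sqrt{d_1})_+\}$. In block $i$, the network returns $\sum_cc\,\chi_c(y_i)$, summed over the block-$i$ codewords of all components. In the maze coordinate it returns $\sum_j\chi_{c_j}(y_0)G_j(y_*)$, where $G_j$ is defined as follows.

Let $\zeta$ be the value of $\varphi$ on the sphere of radius $\lambda$ in $\mathbb R^{d_0}$. Put $k=(\varphi-\zeta)_+$ and $\rho=\rho_j^{\bar w_t}$, and let

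$$V(y)=\int(x-y)k(y-x)\,d\rho(x),\qquad W(y)=\zeta+\int k(y-x)\,d\rho(x).$$

Then $G_j(y)$ is the projection of $y+V(y)/W(y)$ onto the ball of radius $2\lambda$.

We have $|\nabla k|\le\lambda(k+\zeta)$, and $k$ vanishes outside the ball of radius $\lambda$. Therefore $|V|\le\lambda W$, $|\nabla W|\le\lambda W$ and $\|\nabla V\|\le(1+\lambda^2)W$. It follows that $G_j$ is $(2+2\lambda^2)$-Lipschitz. The cutoffs $\chi_c$ have disjoint supports, so each block output is $4a$-Lipschitz, and the maze output is $2\lambda$-Lipschitz in $y_0$. This proves (A2) with $\ell\le3\lambda^2$.

**The serial sampler.** We modify $D_t(\cdot,2)$ on a null set, which does not affect (A1). For each $0\le t\le\tau$, draw a long table of independent samples of $(c_j,x)$ under $\mu^{\bar w_t}$. A *lookup of type $i$* is an input with $y_i=(r,0,\dots,0)$, for a positive integer $r$, and with all later blocks zero.

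Type $0$ returns table entry $r$. Type $i\ge1$ returns word $r$ of $\mathcal C_{\hat\jmath(y),i}$, provided that $i=1$ or $y_{i-1}\in\mathcal C_{\hat\jmath(y),i-1}$. Unused coordinates, and answers to invalid lookups, are zero.

The serial sampler makes lookups of types $0,\dots,N-1$ with uniform indices, assembles the answers, and adds $Z$. A Gaussian-smoothed empirical measure converges in total variation to the smoothed law. Thus a large enough deterministic table length gives (A3), except with negligible probability.

### D.3 Accuracy

**Information density.** Call $(c,z)$ *typical* if $\big||c/a|^2-d_1\big|$, $\big||z|^2-d_1\big|$ and $|c\cdot z|/a$ are all at most $\Delta/3$. For independent $c\sim\gamma$ and $z\sim\mathcal N(0,I)$, this fails with probability at most $Ce^{-c\lambda^3}$. We have

$$\iota_s(c,c+\sqrt sz)=I(s)+\frac{|c+\sqrt sz|^2}{2(a^2+s)}-\frac{|z|^2}2 .$$

So a typical pair satisfies $|\iota_s-I(s)|\le\Delta/2$ for all $s$ at once. For fixed $y$, we also have $\mathbb E_ce^{\iota_s(c,y)}=1$. If $I(s)\ge L_i+\Delta$, Markov's inequality gives

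$$\Pr\big(\text{one of }J_i\text{ independent codewords has }\iota_s(c,y)\ge I(s)-\Delta/2\big)\le2e^{-\Delta/2}. \tag{12}$$

**Changing the law.** For a signed measure $\nu$, define

$$\|\nu\|_{(s)}=\int\Big|\int(1,x)\,\varphi_s(y-x)\,d\nu(x)\Big|\,dy .$$

This seminorm is nonincreasing in $s$. Tensoring $\nu$ with a probability measure of mean norm at most $B$ multiplies it by at most $1+B$.

Let $p,D^*$ and $\tilde p,\tilde D^*$ be the level-$s$ densities and exact denoisers of $\mu$ and $\tilde\mu$, with $\mu$ supported in the ball of radius $B$. Then $|D^*-\tilde D^*|\tilde p\le B|p-\tilde p|+|pD^*-\tilde p\tilde D^*|$. Consequently, any map $D$ into that ball satisfies

$$\int|D-D^*|\,p\le\int|D-\Pi\tilde D^*|\,\tilde p+(3B+1)\|\mu-\tilde\mu\|_{(s)}. \tag{13}$$

**Unreadable blocks.** Define $s_i>1$ by $I(s_i)=L_i-\Delta$. Let $(c_r,\rho_r)$, for $r\le J_i$, be independent and identically distributed pairs. Here $c_r\sim\gamma$ is independent of the random probability measure $\rho_r$, which is supported in the ball of radius $2\lambda$. We claim that

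$$\mathbb E\Big\|J_i^{-1}\sum_r\delta_{c_r}\otimes\rho_r-\gamma\otimes\mathbb E\rho_1\Big\|_{(s_i)}\quad\text{is negligible}, \tag{14}$$

and likewise without the factors $\rho_r$.

Write $s=s_i$. The vector integrand of summand $r$ has norm at most $(1+|c_r|+2\lambda)\,\varphi_s(y-c_r)\,(\rho_r*\varphi_s)(y_*)$. Split it according to whether $\iota_s(c_r,y)>I(s)+\Delta/2$. By typicality and Cauchy–Schwarz, the part above the threshold and its mean contribute at most $CBe^{-c\lambda^3}$.

For the centred remainder, apply Cauchy–Schwarz with the reference density $\varphi_{a^2+s}(y)\varphi_s(y_*)$, and use independence. Since $\int(\rho_r*\varphi_s)^2/\varphi_s\le e^{4\lambda^2}$, its contribution is at most

$$CB\big(J_i^{-1}e^{I(s)+\Delta/2+4\lambda^2}\big)^{1/2}\le CBe^{-\Delta/4+2\lambda^2}.$$

As $\Delta=N\lambda^3/4$, this proves (14).

Now replace the unreadable blocks one at a time and average over components. For the selector, linearity in $w$ reduces the estimate to $w\in\{0,1\}$. By (11), (14) and monotonicity in $s$, the quantity $\sup_{t,s}\|\mu_t-\tilde\mu_{t,s}\|_{(s)}$ has negligible expectation on the event that the codeword norms are bounded.

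**Conditioning on $\mathcal E$.** The Gaussian blocks are independent of $\mathcal E$ and of the other coordinates, and those other coordinates are bounded. Hence the first term on the right of (13) is at most $2B\Pr(\mathcal E^c)$. Uniformly in $t$ and $s$, this probability is at most the sum of three terms.

1. The probability that $|Z_*|>\lambda/(\sqrt2a)$.
2. The probability of decoding the wrong selector at level $s_1$. This error is monotone in $s$, because Voronoi cells are convex.
3. The probability that some block has an atypical pair of codeword and noise.

The first is negligible because $d_0=10^6\lambda$. The other two have negligible expectation over the stream, by typicality and (12).

**The last level.** Take $\tilde\mu=\mu^{\bar w_t}$ in (13). Except with negligible probability, the noise in every block has norm at most $2\sqrt{d_1}$. The network then returns the true codewords and $G_j(Y_*)$.

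Let $f=\rho*\varphi$. We have $|W-f|\le\zeta$ and $|V-\nabla f|\le\lambda\zeta$. Therefore $G_j$ is within $\min\{4\lambda,2\lambda\zeta/f\}$ of the exact denoiser of $\rho$. Splitting at the ball of radius $3\lambda$ bounds its mean error by

$$2\lambda e^{-\lambda^2/2}(6\lambda)^{d_0}+4\lambda\Pr(|Z_*|>\lambda),$$

which is negligible. So $D_t(Y,1)$ is negligibly close in $L^1$ to $\mathbb E[A\mid Y,\text{the true codewords}]$. By Jensen's inequality, it is at least as close to $\mathbb E[A\mid Y]$.

At every level, the squared $L^2$ error is at most $2B$ times the $L^1$ error. Markov's inequality now gives (A1) with $\delta\le1/Q$, for all $t$ and $s$, except with negligible probability.

### D.4 Climbing a maze

An *explorer* initially knows the roots. In each round it *expands* some known vertices, learning the unordered positions of their neighbours.

**Lemma 5.** *An explorer with $N$ rounds and $q\le U/8$ expansions finds a vertex of height at least $2H$ with probability at most $Cq^2e^{-\lambda/8}$.*

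*Proof.* Reveal the matchings as they are used. A newly revealed edge into a positive layer reaches a known vertex with probability at most $4q/(U-4q)$. At a total cost of $Cq^2/U$, we may therefore use the experiment in which such edges always reach new vertices. Each discovered vertex then has a unique parent. At heights $2,\dots,100H-1$, expansion yields three children with independent uniform positions. A uniformly chosen child reverses the direction of the previous step, and the other two continue it.

Fix $r\le4q$, and let $v$ be the $r$th discovered nonroot vertex. Consider an auxiliary experiment in which $v$ and all its descendants follow this three-child rule regardless of height. In that experiment, the explorer's view is independent of which of these children reverse.

Condition on the view. Along the path from $v$ to any discovered descendant, the height increments $e_i=\pm1$ satisfy $\mathbb E[e_i\mid e_0,\dots,e_{i-1}]=e_{i-1}/3$. The path has length $T\le N$, and

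$$\sum_{i=1}^T\Big(e_i-\frac{e_{i-1}}3\Big)=\frac23\sum_{i=1}^Te_i+\frac{e_T-e_0}3 .$$

The left side is a martingale with increments at most $4/3$ in absolute value. Azuma's inequality gives

$$\Pr\Big(\Big|\sum_ie_i\Big|\ge H-1\Big)\le2e^{-(H-2)^2/(8N)}\le2e^{-\lambda/8}.$$

Any discovered vertex of height $2H$ has an ancestor $v$ of height $H$. For this $v$, the two experiments agree until a descendant reaches height $1$ or $2H$. That requires a displacement of at least $H-1$. Take a union bound over $r$ and over the at most $4q$ descendants. □

### D.5 Simulating an arbitrary sampler

We answer the algorithm's queries in a simulation that discloses the random data gradually. The selectors and the table for $t=0$ are disclosed at the start. Answers at level $1$ use only disclosed codewords.

**Before replan 1.** A query at $y$ discloses all books of the component $\hat\jmath(y)$, which becomes *old*. There are at most $Q$ old components. Since $\bar w_t=0$, this phase is independent of all mazes.

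**From replan 1 on.** Disclose the mazes of all components that are not old. We allow queries to every $D_t$. Once the queries of round $r$ are fixed, for $1\le r\le N-2$, do the following.

- Disclose the books $\mathcal C_{j,i}$ for all $j$ and all $i\le r$. A gate or lookup condition that involves a book undisclosed when the query was chosen is treated as failing.
- For each query $y$ and each old maze, expand the known vertices $x$ with $x\cdot y_*>|x||y_*|/10$, up to $200$ of them. Use only revealed edges of old mazes in the answers.
- Reveal the requested table entries. Stop if an entry of a table with $t\ge1$ belongs to an old component.

Treat the final output as one more query. We call each of the following a *surprise*.

1. A query block is within $3\sqrt{d_1}$ of an undisclosed codeword.
2. An undisclosed book opens a gate.
3. The simulation stops at a table entry.
4. An unknown vertex $x$ of an old maze has $x\cdot y_*>|x||y_*|/10$ for a query $y$.
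5. Two vertices of an old maze are not nearly orthogonal.

Given the simulated transcript, undisclosed codewords and unknown vertex positions keep their original laws. The component of an unread table entry is uniform. So surprises 1, 2 and 3 have negligible probability, by (10), (12) and the bound $Q^2/J_0$. Surprises 4 and 5 are negligible by the cap bound, since each of the at most $Q$ old mazes has $(100H+1)U$ vertices.

We check that the simulated answers equal the real ones when no surprise occurs. For books, a query with $i(s)\le r$, or a lookup of type at most $r$, needs only disclosed data. If the index is larger and the component is not old, its condition involves a previously undisclosed book and fails. Undisclosed codewords contribute nothing at level $1$.

Apart from table entries, an answer depends on a maze only through the edges within distance $\lambda$ of $y_*$, and all edges have the same known mass. Suppose both endpoints of an edge satisfy $x\cdot y_*\le|x||y_*|/10$. By near orthogonality, every point $z$ on that edge has $|z|^2\ge0.49(2\lambda)^2$. Therefore

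$$|z-y_*|^2\ge|z|^2-\tfrac15(2\lambda)|y_*|+|y_*|^2\ge0.48(2\lambda)^2>\lambda^2 .$$

Thus every relevant edge has an endpoint with $x\cdot y_*>|x||y_*|/10$, and that endpoint is known. If there are $m\ge1$ such vertices, summing their unit vectors gives $m/10<\sqrt{m+m^2/200}$, so $m<200$. All of them are expanded, and the two transcripts agree.

**The distinguishing event.** Let $\mathcal S$ be the set of $y$ for which some component $j$ satisfies both of the following.

- $y_{N-1}$ is within $2\sqrt{d_1}$ of a word in $\mathcal C_{j,N-1}$.
- $y_*$ is within $\lambda$ of an edge of maze $j$ whose endpoints have height at least $2H$.

Such edges make up $98\%$ of each maze, so $p_\tau(\mathcal S)\ge0.97$.

Suppose the output lies in $\mathcal S$ and no surprise occurs. The last book is disclosed only for old components, so $j$ is old. By the argument above, the edge has a known endpoint, whose height is at least $2H$. In each old maze, the simulation is an explorer with at most $N$ rounds and $200(Q+1)$ expansions. Lemma 5 and a union bound show that this event has negligible probability.

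Averaged over the random stream, the output therefore lies in $\mathcal S$ with negligible probability. The stream satisfies (A1)–(A4) except with negligible probability, and we take the family to consist of the streams that do. On at least one of them, the output lies in $\mathcal S$ with probability at most $0.01$. Its distance from $p_\tau$ is then at least $0.96$. □

## E Limitations

The bounds match only up to logarithmic factors, and only for polylogarithmic $\ell$. We do not determine the optimal dependence on $\ell$. CHASE uses large polynomial batches, so Theorem 1 does not predict a wall-clock gain at $N=10$, and we report no experiments. It reproduces a policy that draws fresh noise at every replan and does not enforce agreement between consecutive chunks.

Like the lower bounds it builds on, Theorem 2 uses the freedom that (A1) leaves on rare inputs. Its serial sampler is built for the instance, so that $N$ is within one of the best possible depth without history; it is not an Euler scheme. The lower bound does not cover exact Bayes denoisers, or queries made before replan 1 at observations that have not yet arrived.
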